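# Linear or Quadratic in the Dimension: A Rank Threshold for Sublinear Time Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) showed that a noisy symmetric tensor $\mathbf T=\sum_{i=1}^k\lambda_iv_i^{\otimes p}+\mathbf E$, with orthonormal $v_i\in\mathbb R^n$ and $\lambda_i>0$, can often be decomposed from a small fraction of its entries. For $p=3$, their main theorem needs the norms of the slices and takes at least order $n^2$ samples. We determine the optimal exponent of $n$. Fix the order $p\ge3$, the rank, the condition number and a small target error, and allow any noise of spectral norm $O(\lambda_{\min}n^{-(p-1)/2})$. For $p=3$, the time needed is $\widetilde\Theta(n)$ when $k\le5$ and $\Theta(n^2)$ when $k\ge6$. For odd $p\ge5$, the same jump occurs between ranks $4$ and $5$. For even $p$, the time is $\widetilde\Theta(n)$ at every fixed rank. These results assume neither incoherence nor known slice norms. If the slice norms are given, $\widetilde O(n)$ time suffices at every fixed order and rank. Our algorithms depend polynomially on the rank and condition number. Our lower bounds hold for adaptive algorithms and without noise.

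## 1 Introduction

Many estimation problems for latent variable models reduce to writing a symmetric tensor as a sum of orthogonal rank-1 terms [1]. The answer consists of about $nk$ numbers, while the input has $n^p$ entries. It is therefore worth asking how much of the input an algorithm has to see.

The robust tensor power method [1, 16] reads everything, and so do its sketched versions [17, 5]. Song, Woodruff and Zhang [14] replaced sketching by importance sampling. For $p=3$, their main theorem [14, Theorem 6] recovers each $\lambda_i$ to error $O(\epsilon)$ and each $v_i$ to error $O(\epsilon/\lambda_i)$. Up to factors polynomial in $k$ and logarithms, it takes

$$\frac{n\|\mathbf T\|_F^2}{\epsilon^2}+\frac{n^2\|\mathbf T\|_F^2}{\lambda_{\min}^2}\tag{1}$$

samples, which are allocated according to the norms of the slices. When these norms are unknown, they obtain time $O(n^{p-\alpha})$ for some constant $\alpha>0$ in three situations: no slice is very heavy, $p$ is even, or $p=3$ and $k\le2$ [14, Theorems 7–9].

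This leaves two questions. Is the quadratic term in (1) necessary? What does it cost not to know the slice norms?

### 1.1 Our Contributions

We answer both questions for every fixed order, rank and condition number. Scale the tensor so that $1\le\lambda_i\le\kappa$. For odd $p$, define

$$k_3=5,\qquad k_p=4\quad(p\ge5).$$

The table assumes that $p,k,\kappa$ and $\epsilon\le1/16$ are constants and that $\|\mathbf E\|_2=O(n^{-(p-1)/2})$. For $p=3$, this is the worst-case noise level $O(1/n)$ of [14].

| Setting | Time in [14] | This paper |
|---|---|---|
| slice norms given | $\widetilde O(n^2)$ for $p=3$ | $\widetilde O(n)$ |
| $p$ even | $O(n^{p-\alpha})$ | $\widetilde\Theta(n)$ |
| $p$ odd, $k\le k_p$ | $O(n^{3-\alpha})$ for $p=3$, $k\le2$ | $\widetilde\Theta(n)$ |
| $p$ odd, $k>k_p$ | no general sublinear bound | $\Theta(n^2)$ |

Our main result, Theorem 4, is more general than the table. It allows noise up to $n^{-(p-2)/2}/\mathrm{poly}(k\kappa)$, at an extra cost proportional to $n^p\|\mathbf E\|_2^2$. It also replaces $\|\mathbf T\|_F$ in the first term of (1) by a bound on $\|\mathbf E\|_F$. Without noise, the time is therefore polylogarithmic in $1/\epsilon$.

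**Removing the Quadratic Term:** The second term in (1) pays for a random start, whose correlation with a component is about $n^{-1/2}$. We start from the span of a few fibers. To choose them, we propose single entries using upper bounds on the slice norms, and read a fiber only when its entry passes a rejection test.

Very loose upper bounds suffice. For example, take $p=3$ and a component spread over $n^{2/3}$ coordinates. Noise of norm $1/n$ can erase its diagonal, so bounds read from the diagonal are too large by a factor $n^{1/3}$ in total. Rejection sampling then needs about $(n^{1/3})^3=n$ proposals, which is the cost of a single fiber.

**Odd Orders:** For even $p$, the diagonal bounds the slice norms, as observed in [14]. For odd $p$, its terms can cancel. If $v_{1,2}=(u\pm e_1)/\sqrt2$ with $u\perp e_1$ and $\lambda_1=\lambda_2=1$, then the first slice is heavy but $\mathbf T_{1,1,1}=0$. However, the rest of the diagonal points to a coordinate $m$ in the support of $u$. The $n$ entries $\mathbf T_{m,j,j}$ then expose the first slice, since $\mathbf T_{m,1,1}=u_m/\sqrt2$.

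We show that a search of this kind finds everything in $k$ rounds, provided that no subset of the components has a vanishing diagonal. An elementary inequality rules out such a subset when $k\le k_p$. At rank $k_p+1$, we construct a constant-size orthogonally decomposable tensor whose diagonal is zero. Hiding it at random coordinates gives the $\Omega(n^2)$ lower bound.

**Scope:** We do not optimize the powers of $k\kappa$, so the improvement over (1) is for $k\kappa\le n^{c}$ with a small constant $c>0$. We assume a spectral norm bound on the noise, whereas [14, Theorem 6] states its noise condition along the iterates. We do not match the $O(nk)$ space bound of [14], and we report no experiments.

**Previous Sampling Algorithms:** The completion algorithms of [8, 10, 7] read few entries, in the last two cases nearly linear in $n$, but their bounds require incoherence. The sampling scheme of [4] makes a pass over its whole input. For positive semidefinite matrices, sublinear algorithms without incoherence are known [12, 2].

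Our sampler adapts the rejection method of Bhattacharjee, Epperly, Musco and Tian [3], which implements length-squared sampling [6] for such matrices. In our setting the proposal may fail to dominate the entries, and we analyze what can still be learned. The use of $\ell_2$-sampling for contractions, and of the entries $\mathbf T_{j,\dots,j}$ and $\mathbf T_{m,j,j}$ for slice norms, comes from [14]. Diagonalizing a random combination of slices is classical (see [9]). Sampling a residual is a form of variance reduction, as in [13].

**Notation.** The order $p\ge3$ is fixed, and all implicit constants and exponents may depend on it. The notation $\widetilde O$ hides powers of $\log(2n/\epsilon)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tensor, $\|\mathbf E\|_2$ is the maximum of $\mathbf E(u_1,\dots,u_p)$ over unit vectors. Throughout,

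$$\mathbf T=\mathbf T^*+\mathbf E,\qquad \mathbf T^*=\sum_{i=1}^k\lambda_iv_i^{\otimes p},\qquad1\le\lambda_i\le\kappa,\qquad\|\mathbf E\|_2\le\eta\le1,\qquad\|\mathbf E\|_F\le F.$$

The matrix $V=[v_1,\dots,v_k]$ has orthonormal columns, and $\Lambda=\mathrm{diag}(\lambda_i)$. The noise need not be symmetric. The algorithm knows $k,\kappa,\eta,F$. Entry queries and real arithmetic have unit cost, and diagonalizing a symmetric $k\times k$ matrix costs $k^{O(1)}$. Put

$$\Gamma=2k\kappa,\qquad\nu=n^{(p-2)/2}\eta,\qquad B=n+n^p\eta^2,\qquad\ell_j=\sum_{i=1}^kv_{i,j}^2.$$

Then $\sum_j\ell_j=k$, and the squared Frobenius norm of the $j$-th slice of $\mathbf T^*$ lies in $[\ell_j,\kappa^2\ell_j]$. For a tuple $J$ of indices, $\ell_J$ is the product of the corresponding $\ell_j$, with multiplicity. We define $w_J$ in the same way for a weight vector $w$.

For $J\in[n]^{p-1}$, the *fiber* $f_J\in\mathbb R^n$ is $\mathbf T_{*,J}$. The fibers are the columns of the unfolding $\mathbf T_{(1)}$. We abbreviate $g_j=f_{(j,\dots,j)}$. A star denotes the same object for $\mathbf T^*$.

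## 2 Main Results

We begin with two sampling lemmas. They yield an algorithm that decomposes $\mathbf T$ from upper bounds on the $\ell_j$. We then state the main theorem, the procedures that supply these upper bounds, and the matching lower bounds. The longer proofs are in Section 3.

**Basic facts.** Every entry and every fiber of $\mathbf E$ has norm at most $\eta$, so $F=n^{(p-1)/2}\eta$ is always a valid choice. For a unit vector $z$, the vector $z^\top\mathbf E_{(1)}$ consists of $n^{p-2}$ blocks of norm at most $\eta$. Hence

$$\|\mathbf E_{(1)}\|\le\nu,\qquad\|\mathbf T\|_F^2\le2k\kappa^2+2n^{p-1}\eta^2\le\Gamma^2B/n.\tag{2}$$

We have $\mathbf T^*_{(1)}=V\Lambda K^\top$, where $K$ has the orthonormal columns $v_i^{\otimes(p-1)}$. Row $J$ of $K$ has squared norm at most $\ell_J$, so

$$\|f_J^*\|\le\kappa\sqrt{\ell_J},\qquad|\mathbf T^*_x|\le\kappa\sqrt{\ell_x}\quad(x\in[n]^p).\tag{3}$$

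We use three published results.

- *Matrix Bernstein* [15]. Let $S_t$ be independent, mean-zero, symmetric $n\times n$ matrices with $\|S_t\|\le R$ and $\|\sum_t\mathbb ES_t^2\|\le v$. Then $\Pr[\|\sum_tS_t\|\ge a]\le2n\exp(-a^2/(2v+2Ra/3))$.
- *Simultaneous iteration* [11]. Given $X\in\mathbb R^{n\times d}$, one can find $U\in\mathbb R^{n\times k}$ with orthonormal columns such that $\|(I-UU^\top)X\|\le2\sigma_{k+1}(X)$ with probability $0.99$. The time is $O(nk(d+k)\log(d+2))$.
- *Davis–Kahan* [19]. Let $A,\widehat A$ be symmetric, and let the $i$-th eigenvalue of $A$ be at distance at least $g>0$ from the others. Then the $i$-th unit eigenvectors differ by at most $2^{3/2}\|A-\widehat A\|/g$, up to sign.

**Importance sampling lemmas.** The first lemma is the estimator of [14, Lemma 2], with one sample shared by all slices.

**Lemma 1.** *Let $\mathbf R$ be an order-$p$ tensor and let $u_2,\dots,u_p$ be unit vectors. From $s$ fibers of $\mathbf R$ and $\widetilde O(ns)$ further time, one can estimate $\mathbf R(I,u_2,\dots,u_p)$ with mean squared error at most $\|\mathbf R\|_F^2/s$.*

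*Proof.* Draw $J=(j_2,\dots,j_p)$ with probability $\prod_au_{a,j_a}^2$. The vector $\mathbf R_{*,J}/\prod_au_{a,j_a}$ has the required mean, and its expected squared norm is at most $\|\mathbf R\|_F^2$. Average $s$ independent copies. ∎

A *weight vector* is a vector $w\in\mathbb R^n$ with $w_j\ge\eta^{2/p}+1/n$ for all $j$. We write

$$Z=\sum_jw_j,\qquad G=\{j:\ell_j\le w_j\},$$

and call $w$ *dominating* if $G=[n]$. The algorithm does not know $G$. In the next procedure, $C_0$ is a large absolute constant.

> **Algorithm 1.** SPAN$(w,\sigma)$
>
> 1. Set $N=\lceil C_0\kappa^4Z^p\sigma^{-4}\log(2n)\rceil$ and $\theta=4\kappa^2Z^p/N$. Start with an empty matrix $X$.
> 2. Repeat $N$ times. Draw the $p$ indices of $x=(m,J)$ independently from $w/Z$, and read $\mathbf T_x$. With probability $\min\{1,\mathbf T_x^2/(4\kappa^2w_x)\}$, read $f_J$ and append the column $\sqrt\theta f_J/\|f_J\|$ to $X$.
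> 3. Return the matrix $U\in\mathbb R^{n\times k}$ given by simultaneous iteration on $X$.

The fraction of the fiber $f_J$ that this sampler sees is

$$\omega_J=\frac{1}{\|f_J\|^2}\sum_{m=1}^n\min\{\mathbf T_{m,J}^2,\ 4\kappa^2w_mw_J\}\in[0,1].$$

We set $\omega_J=1$ if $f_J=0$, and write $D=\mathrm{diag}(\omega_J)$.

**Lemma 2.** *Let $w$ be a weight vector, and let $0<\sigma\le1$ with $\nu\le\sigma$. With probability at least $0.98$, SPAN$(w,\sigma)$ takes time $(\Gamma/\sigma)^{O(1)}\widetilde O(Z^p+B)$ and its output satisfies*

$$\|(I-UU^\top)\mathbf T^*_{(1)}D^{1/2}\|\le4\sigma.\tag{4}$$

*Moreover, the following hold deterministically.*

*(i) If $w$ is dominating, then $D=I$.*

*(ii) If $J\in G^{p-1}$ and $\sum_{m\in G}\mathbf T_{m,J}^2\ge\zeta^2\ell_J/4>0$ for some $\zeta\in(0,1]$, then $\omega_J\ge\zeta^2/(17\kappa^2)$.*

*Proof.* Summing over the proposals gives

$$M:=\mathbb E[XX^\top]=\sum_J\omega_Jf_Jf_J^\top\preceq\mathbf T_{(1)}\mathbf T_{(1)}^\top.$$

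By (2), $\|M\|\le4\kappa^2$, and the $(k+1)$-st eigenvalue of $M$ is at most $\nu^2$. Each trial contributes to $XX^\top$ a matrix $P_t\succeq0$ with $P_t^2=\theta P_t$. Apply matrix Bernstein to $P_t-\mathbb EP_t$ with $R=\theta$ and $v=4\kappa^2\theta$. This gives $\|XX^\top-M\|\le\sigma^2$ with probability $0.999$.

In that case $\sigma_{k+1}(X)^2\le2\sigma^2$. Put $\Pi=I-UU^\top$. With probability $0.99$, we have $\|\Pi X\|^2\le8\sigma^2$, and so

$$\|\Pi\mathbf T_{(1)}D^{1/2}\|^2=\|\Pi M\Pi\|\le9\sigma^2.$$

Removing the noise changes the norm by at most $\nu\le\sigma$, which proves (4).

The expected number of columns is $\mathrm{tr}(M)/\theta\le\|\mathbf T\|_F^2/\theta$. Since $Z\ge1$, we have $1/\theta=O(\kappa^2\sigma^{-4}\log(2n))$. Markov's inequality and (2) give the time bound with probability $0.999$.

For $x\in G^p$, (3) gives $|\mathbf T_x|\le\kappa\sqrt{w_x}+\eta\le2\kappa\sqrt{w_x}$. Such entries are not truncated in $\omega_J$, which proves (i).

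For (ii), let $t=\omega_J\|f_J\|^2$. By the previous paragraph, $t\ge\zeta^2\ell_J/4$. Any truncated entry has $|\mathbf T_x|>2\eta$, and hence $|\mathbf T_x|\le2|\mathbf T_x^*|$. Thus $\|f_J\|^2\le t+4\kappa^2\ell_J$, and $\omega_J\ge\zeta^2/(\zeta^2+16\kappa^2)$. ∎

**Decomposition from dominating weights.** In the next algorithm, every estimate uses Lemma 1 with fresh samples. The parameters and sample sizes are set in Section 3.1.

> **Algorithm 2.** DECOMPOSE$(w)$
>
> 1. Set $U\leftarrow$ SPAN$(w,\sigma_0)$ and $h\leftarrow Ug$, where $g\sim\mathcal N(0,I_k)$.
> 2. Estimate $\mathbf T(I,U,h,\dots,h)$ column by column. Let $u_1,\dots,u_k$ be the left singular vectors of the estimate $Y$.
> 3. For each $i$, let $y_i$ be an estimate of $\mathbf T(I,u_i,\dots,u_i)$.
> 4. Repeat $L$ times. Set $u_i\leftarrow y_i/\|y_i\|$ for all $i$, and let $\widehat{\mathbf T}=\sum_i\|y_i\|u_i^{\otimes p}$, stored implicitly. Then replace each $y_i$ by $\widehat{\mathbf T}(I,u_i,\dots,u_i)$ plus an estimate of $(\mathbf T-\widehat{\mathbf T})(I,u_i,\dots,u_i)$.
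> 5. Return $\widehat\lambda_i=\|y_i\|$ and $\widehat v_i=y_i/\|y_i\|$.

Our hypothesis on the noise and the accuracy is

$$\eta\le\Gamma^{-C}n^{-(p-2)/2},\qquad\eta\le\epsilon\le1,\qquad\epsilon>0,\tag{5}$$

where $C$ is a sufficiently large constant depending only on $p$. Our goal is

$$|\widehat\lambda_i-\lambda_i|\le4\epsilon,\qquad\|\widehat v_i-v_i\|\le8\epsilon/\lambda_i\qquad\text{for all }i\in[k],\tag{6}$$

after permuting the components and, for even $p$, changing their signs.

**Theorem 3.** *Assume (5), and let $w$ be a dominating weight vector. With probability at least $0.93$, Algorithm 2 achieves (6) in time $\Gamma^{O(1)}\widetilde O(Z^p+B+nF^2/\epsilon^2)$.*

Combining this with the constructions of $w$ below gives our main result.

**Theorem 4 (Main).** *Assume (5). There is an algorithm that achieves (6) with probability at least $4/5$ in time*

$$(2k\kappa)^{O(1)}\cdot\widetilde O\Big(n+n^p\eta^2+\frac{nF^2}{\epsilon^2}\Big)\tag{7}$$

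*in each of the following cases:*

*(a) $p$ is even;*

*(b) $p$ is odd and $k\le k_p$;*

*(c) numbers $s_j\ge\|\mathbf T_{j,*,\dots,*}\|_F^2$ with $\sum_js_j\le\Gamma^2n^{1/p}$ are given.*

*In all other cases, the same guarantee holds with an additional $O(n^2)$ time.*

If $\eta\le n^{-(p-1)/2}$, we may take $F\le1$, and (7) becomes $\Gamma^{O(1)}\widetilde O(n/\epsilon^2)$. At this noise level the exact squared slice norms sum to at most $\Gamma^2$, so they satisfy (c).

**Estimating the slice norms.** In three cases, dominating weights can be read off directly.

**Theorem 5 (Direct weights).** *A dominating weight vector with $Z^p\le\Gamma^{O(1)}B$ can be computed in $O(n)$ time in cases (a) and (c), and in $O(n^2)$ time for arbitrary $k$ and either parity of $p$.*

*Proof.* We give upper bounds on $\ell_j$ and add $\eta^{2/p}+1/n$ to each. It suffices that the bounds sum to at most $\Gamma^{O(1)}(n^{1/p}+n\eta^{2/p})$.

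For even $p$, the power mean inequality gives $\mathbf T^*_{j,\dots,j}\ge k^{1-p/2}\ell_j^{p/2}$. Together with (3), this yields

$$\ell_j\le k(|\mathbf T_{j,\dots,j}|+\eta)^{2/p}\le k(\kappa\ell_j+2\eta^{2/p}).$$

For any $p$, orthogonality gives $\|g_j^*\|^2=\sum_i\lambda_i^2v_{i,j}^{2p-2}\ge k^{2-p}\ell_j^{p-1}$. Therefore

$$\ell_j\le k(\|g_j\|+\eta)^{2/(p-1)}\le k(\kappa\ell_j+2\eta^{2/p}).$$

Reading all the $g_j$ takes $n^2$ queries.

In case (c), $\sqrt{s_j}\ge|\mathbf T(e_j,v_i,\dots,v_i)|\ge|v_{i,j}|-\eta$ for each $i$. Hence $\ell_j\le2k(s_j+\eta^2)$. ∎

The remaining case is the technical core of the paper.

**Theorem 6 (Odd order, low rank).** *Assume (5), let $p$ be odd, and let $k\le k_p$. With probability at least $0.89$, Algorithm 3 of Section 3.3 finds a dominating weight vector with $Z^p\le\Gamma^{O(1)}B$ in time $\Gamma^{O(1)}\widetilde O(B)$.*

*Proof of Theorem 4.* Compute $w$ by Theorem 5 or 6 and apply Theorem 3. Stop if the time bound is exceeded. The total failure probability is at most $0.11+0.07<1/5$. ∎

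**Lower bounds.** The restriction on the rank in case (b) cannot be relaxed.

**Theorem 7.** *Let $k\le n/700$, and consider inputs with $\mathbf E=0$ and all $\lambda_i=1$. Suppose that an adaptive randomized algorithm reads at most $Q$ entries and returns $k$ unit vectors. Suppose also that on every such input, with probability at least $1/2$, each $v_i$ is within distance $1/2$ of a returned vector, up to sign. Then $Q=\Omega(n)$. If $p$ is odd and $k>k_p$, then $Q=\Omega(n^2)$.*

**Corollary 8.** *Fix $p,k,\kappa$ and $\epsilon\in(0,1/16]$, and let $\eta=O(n^{-(p-1)/2})$. Without side information, both the time and the number of queries needed to achieve (6) with probability $4/5$ are $\widetilde\Theta(n)$ if $p$ is even, or if $p$ is odd and $k\le k_p$. Otherwise both are $\Theta(n^2)$.*

*Proof.* For large $n$, (5) holds, $B=O(n)$, and we may take $F=O(1)$. Apply Theorems 4 and 7. ∎

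## 3 Proofs

### 3.1 Proof of Theorem 3

Set

$$\Delta_0=\frac1{32p\kappa},\qquad\beta_0=\frac1{100k^2},\qquad\sigma_0=\frac{\Delta_0\,\beta_0^{2p-4}}{60\kappa(100k)^{p-2}}.$$

All three are at least $\Gamma^{-O(1)}$. By (5), $\eta\le\nu\le\sigma_0\le\Delta_0/4$. We may assume $\epsilon\le\Delta_0/4$, since decreasing $\epsilon$ to this value costs a factor $\Gamma^{O(1)}$.

**Initialization.** By Lemma 2(i), with probability $0.98$,

$$\|(I-UU^\top)V\Lambda\|\le4\sigma_0.\tag{8}$$

In particular, $V^\top UU^\top V\succeq\frac34I$. The Gaussian vector with coordinates $b_i=\lambda_i^{1/(p-2)}\langle v_i,h\rangle$ therefore has covariance at least $\frac34I$. Each of the $k^2$ variables $b_i$ and $b_i\pm b_{i'}$ ($i<i'$) has density at most $1/2$. With probability $0.98$, all of them have magnitude at least $\beta_0$, and also $\|h\|^2\le100k$.

Let

$$A=\mathbf T^*(I,I,h,\dots,h)=\sum_ib_i^{p-2}v_iv_i^\top.$$

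The $k$ nonzero eigenvalues of $A^2$ are separated from each other and from zero by at least $\beta_0^{2p-4}$.

In step 2, use $\lceil100k\Gamma^2B/(n\sigma_0^2)\rceil$ fibers per column. By Lemma 1 and (2), the sampling error has Frobenius norm at most $\sigma_0\|h\|^{p-2}$ with probability $0.99$. The noise contributes at most $\eta\|h\|^{p-2}$ in operator norm. By (8), $\|A-AUU^\top\|\le4\sigma_0\|h\|^{p-2}$. Hence $\|YU^\top-A\|\le6\sigma_0\|h\|^{p-2}$. Since $\|A\|\le\kappa\|h\|^{p-2}$,

$$\|YY^\top-A^2\|\le18\kappa\sigma_0(100k)^{p-2}.$$

Davis–Kahan now gives $\|u_i-v_i\|\le\Delta_0$, up to order and signs. For odd $p$, the sign of $u_i$ does not affect step 3. For even $p$, we change the sign of $v_i$ if necessary.

**Refinement.** Let $u$ be a unit vector with $d=\|u-v_i\|\le1$. Then $\langle u,v_i\rangle=1-d^2/2$ and $\sum_{i'\ne i}\langle u,v_{i'}\rangle^2\le d^2$. Consequently,

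$$\|\mathbf T^*(I,u,\dots,u)-\lambda_iv_i\|\le\kappa(p-1)d^2/2+\kappa d^{p-1}\le p\kappa d^2.\tag{9}$$

In step 3, $\Gamma^{O(1)}B/n$ fibers make all sampling errors at most $\Delta_0/4$ with probability $0.99$. Then

$$\|y_i-\lambda_iv_i\|\le p\kappa\Delta_0^2+\eta+\Delta_0/4\le\Delta_0.$$

In step 4, take $L=\lceil\log_4(1/\epsilon)\rceil$ and use $\lceil100kL(24pk+F/\epsilon)^2\rceil$ fibers per estimate. Suppose that an iteration starts with $\max_i\|y_i-\lambda_iv_i\|\le\Delta\le\Delta_0$. Then

$$\big|\|y_i\|-\lambda_i\big|\le\Delta,\qquad\|u_i-v_i\|\le2\Delta/\lambda_i.\tag{10}$$

It follows that $\|\mathbf T-\widehat{\mathbf T}\|_F\le k(1+2p)\Delta+F\le3pk\Delta+F$. By Lemma 1 and Markov's inequality, except with probability $1/(100kL)$, a given estimate has error at most

$$\frac{3pk\Delta+F}{24pk+F/\epsilon}\le\frac\Delta8+\epsilon.$$

By (9), the new $y_i$ is within $4p\kappa\Delta^2+\eta+\Delta/8+\epsilon\le\Delta/4+2\epsilon$ of $\lambda_iv_i$. This bound is again at most $\Delta_0$. After $L$ iterations, the error is at most $4^{-L}\Delta_0+8\epsilon/3\le4\epsilon$, and (10) gives (6).

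The failure probabilities sum to at most $0.07$. A fiber or a contraction of $\widehat{\mathbf T}$ costs $O(nk)$ time, so the stated time bound follows. ∎

### 3.2 The Diagonal Cannot Vanish at Low Rank

In this subsection and the next, $p$ is odd. Define

$$\Psi(y)=\Big(\sum_iy_i\Big)^2-\|y\|^2=\sum_{i\ne i'}y_iy_{i'}.$$

This form sums to zero over the rows of any matrix with orthogonal columns. In low dimension, it is negative on every nonzero row whose $p$-th powers cancel.

**Lemma 9.** *There is $c=c(p)\in(0,1]$ such that every $y\in\mathbb R^r$ with $r\le k_p$ satisfies*

$$\Big|\sum_iy_i^p\Big|\ge c\|y\|^p\qquad\text{or}\qquad\Psi(y)\le-c\|y\|^2.$$

*Proof.* Pad $y$ with zeros so that $r=k_p$. By compactness of the sphere, it suffices to show that $y\ne0$ and $\Psi(y)\ge0$ imply $\sum_iy_i^p\ne0$. Changing the sign of $y$, we may assume $\sum_iy_i\ge\|y\|>0$.

*Case $p=3$, $r=5$.* Write $y_i=m+z_i$, where $m>0$ is the mean, and let $s\ge0$ satisfy $s^2=\frac15\sum_iz_i^2$. The condition $\Psi(y)\ge0$ says that $s\le2m$.

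We need Wilkins' bound on skewness [18], which we rederive. Since $\sum_iz_i=0$, Cauchy–Schwarz gives $z_i^2\le4(5s^2-z_i^2)$, so $z_i\ge-2s$. Averaging the inequalities $(z_i+2s)(z_i-s/2)^2\ge0$ gives $\frac15\sum_iz_i^3\ge-\frac32s^3$. Therefore

$$\tfrac15\sum_iy_i^3\ge m^3+3ms^2-\tfrac32s^3\ge m^3>0.$$

*Case $p\ge5$, $r=4$.* We may assume that $y$ has a negative entry. Let $P$ be the sum of the positive entries, $N$ the sum of the magnitudes of the negative entries, and $a$ the largest entry. Since $P-N\ge\|y\|\ge a$, there are two or three positive entries.

If there are two, then $N\le P-a\le a$. If there are three, the only negative entry is $-N$. Then $0\le\Psi(y)\le\frac23P^2-2PN$, so $N\le P/3\le a$.

In both cases, the negative entries contribute at least $-N^p\ge-a^p$ to $\sum_iy_i^p$. The positive entries contribute more than $a^p$. ∎

For $\ell_j>0$, let $r_j=V^\top e_j/\sqrt{\ell_j}\in\mathbb R^k$ be the direction of row $j$ of $V$. Put $\gamma=c(c/50)^{p/2}/\kappa$.

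**Lemma 10.** *Let $k\le k_p$ and let $S\subseteq[k]$ be nonempty. The set*

$$A_S=\Big\{j:\ \ell_j>0,\ \Big|\sum_{i\in S}\lambda_ir_{j,i}^p\Big|\ge\gamma\Big\}$$

*satisfies $\sum_{j\in A_S}\ell_j\ge\gamma$.*

*Proof.* Let $y^{(j)}=(\lambda_i^{1/p}v_{i,j})_{i\in S}$. By orthonormality, $\sum_j\Psi(y^{(j)})=0$ and $\sum_j\|y^{(j)}\|^2\ge1$. Let $A$ be the set of $j$ for which the first alternative in Lemma 9 holds. Since $\Psi(y)\le4\|y\|^2$ in dimension at most five,

$$0\le4\sum_{j\in A}\|y^{(j)}\|^2-c\sum_{j\notin A}\|y^{(j)}\|^2.$$

Thus $\sum_{j\in A}\|y^{(j)}\|^2\ge c/5$.

Remove from $A$ all $j$ with $\|y^{(j)}\|^2\le c\ell_j/50$. This reduces the sum by at most $c/10$. Every remaining $j$ has $\ell_j>0$ and $|\sum_{i\in S}\lambda_ir_{j,i}^p|\ge c(c/50)^{p/2}$, so it belongs to $A_S$. Since $\|y^{(j)}\|^2\le\kappa\ell_j$, the remaining $\ell_j$ sum to at least $c/(10\kappa)\ge\gamma$. ∎

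### 3.3 Proof of Theorem 6

We use the following parameters:

$$\beta=\frac\gamma{10\kappa},\qquad\delta=\frac{\beta^{p-1}}{10\kappa},\qquad\chi=(\beta\delta)^{p-1},\qquad\rho=\frac\chi{8p\kappa^2},$$

$$\mu=\gamma\Big(\frac\rho5\Big)^5,\qquad\zeta=\frac{\beta^{p-1}\sqrt\mu}4,\qquad\sigma=\frac{\rho\,\zeta\,\mu^{(p-1)/2}}{60\kappa}.$$

Each lies between $\Gamma^{-O(1)}$ and $1$, so (5) gives $\nu\le\sigma$. Note also that $\delta\le\beta$ and $p\kappa\rho\le\beta^{p-1}/8\le\gamma/8$.

> **Algorithm 3.** LOWRANKWEIGHTS
>
> 1. For all $j$, set $w_j\leftarrow\big(2(|\mathbf T_{j,\dots,j}|+\eta)/\gamma\big)^{2/p}+\eta^{2/p}+1/n$.
> 2. Repeat $k$ times:
>    - (a) Set $U\leftarrow$ SPAN$(w,\sigma)$.
>    - (b) For all $j$, compute $d_j\ge0$ with $\big|d_j-\|U^\top g_j\|\big|\le\rho\|g_j\|$.
>    - (c) For all $j$, set $w_j\leftarrow w_j+\big(2\kappa(d_j+2\eta)/\chi\big)^{2/(p-1)}$.
> 3. Return $w$.

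**Implementation and cost.** Step 2(b) does not read the vectors $g_j$ in full. For a column $u$ of $U$, draw $m$ with probability $u_m^2$ and read the $n$ entries $\mathbf T_{m,j,\dots,j}$. For each $j$, the number $\mathbf T_{m,j,\dots,j}/u_m$ has mean $\langle u,g_j\rangle$ and variance at most $\|g_j\|^2$.

Take the median of $O(\log(2n))$ averages of $\lceil20/\rho^2\rceil$ samples each. With probability $0.998$, all $kn$ inner products are then estimated to within $\rho\|g_j\|/\sqrt5$. Let $d_j$ be the Euclidean norm of the $k$ estimates for $j$. This takes time $\Gamma^{O(1)}\widetilde O(n)$.

Call a round *successful* if step 2(b) succeeds and the event in Lemma 2 holds. All rounds are successful with probability at least $1-5(0.022)=0.89$. We assume this from now on.

By (3), $|\mathbf T_{j,\dots,j}|\le\kappa\ell_j^{p/2}+\eta$ and $d_j\le2\kappa\ell_j^{(p-1)/2}+2\eta$. Thus $w_j\le\Gamma^{O(1)}(\ell_j+\eta^{2/p})+1/n$ throughout the algorithm. It follows that $Z^p\le\Gamma^{O(1)}B$, and Lemma 2 gives the time bound.

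**Progress.** Call a component $i$ *covered* if every $j$ with $\ell_j>0$ and $|r_{j,i}|\ge\delta$ belongs to $G$. The weights only increase, so a covered component stays covered. Every unit vector in $\mathbb R^k$ has a coordinate of magnitude at least $1/\sqrt5\ge\delta$. Hence $w$ is dominating once all components are covered. The following lemma completes the proof of Theorem 6.

**Lemma 11.** *If some component is uncovered at the start of a successful round, then that round covers a new component.*

*Proof.* Let $S\neq\emptyset$ be the set of uncovered components. The sets $S$ and $G$ and the numbers $\omega_J$ refer to the start of the round. Put $\Pi=I-UU^\top$. For a unit vector $\xi\in\mathbb R^k$, define

$$\Phi(\xi)=\sum_i\lambda_i\xi_i^p,\qquad a(\xi)=\sum_i\lambda_i\xi_i^{p-1}v_i.$$

Then $\|a(\xi)\|\le\kappa$. For $\ell_j>0$, we have $\mathbf T^*_{j,\dots,j}=\ell_j^{p/2}\Phi(r_j)$ and $g_j^*=\ell_j^{(p-1)/2}a(r_j)$.

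*Step 1: $A_S\subseteq G$.* For $j\in A_S$, the vector $\xi=r_j$ satisfies at least one of the following:

- (I) $|\Phi(\xi)|\ge\gamma/2$;
- (II) $|\xi_{i'}|\ge\beta$ for some covered component $i'$.

Indeed, if (II) fails, the covered components contribute at most $5\kappa\beta^p\le\gamma/2$ to $\Phi(\xi)$ in magnitude, so (I) holds. Under (I), the initial value of $w_j$ is at least $\ell_j$. Under (II), $j\in G$ because $\beta\ge\delta$.

*Step 2: many of these rows are nearly parallel.* The unit sphere in $\mathbb R^k$ can be split into at most $(5/\rho)^5$ cells of diameter at most $\rho$. By Lemma 10, there is a set $H\subseteq A_S$ whose directions lie in one cell and for which

$$\mu_H:=\sum_{j\in H}\ell_j\ge\mu.$$

Fix $\xi=r_{j_0}$ for some $j_0\in H$. Replacing one factor at a time gives, for all $J\in H^{p-1}$ and $m\in H$,

$$\Big\|\frac{f_J^*}{\sqrt{\ell_J}}-a(\xi)\Big\|\le(p-1)\kappa\rho,\qquad\Big|\frac{\mathbf T^*_{m,J}}{\sqrt{\ell_m\ell_J}}-\Phi(\xi)\Big|\le p\kappa\rho.\tag{11}$$

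*Step 3: their fibers have mass inside $G$.* We construct a vector $z$ supported on $G$, with $\|z\|\le1$, such that

$$|\langle z,f_J^*\rangle|\ge\zeta\sqrt{\ell_J}\qquad\text{for all }J\in H^{p-1}.\tag{12}$$

If $\xi$ satisfies (I), set $z_m=\sqrt{\ell_m/\mu_H}$ on $H$ and $z_m=0$ elsewhere. Step 1 shows that $z$ is supported on $G$. The second bound in (11) gives

$$|\langle z,f_J^*\rangle|\ge\sqrt{\mu_H\ell_J}\,(\gamma/2-p\kappa\rho)\ge\zeta\sqrt{\ell_J}.$$

If $\xi$ satisfies (II), let $z$ be $v_{i'}$ with the coordinates outside $G$ set to zero. Since $i'$ is covered, $\|z-v_{i'}\|^2\le\delta^2\sum_j\ell_j\le5\delta^2$. By (3) and the first bound in (11),

$$\frac{\langle z,f_J^*\rangle}{\sqrt{\ell_J}}\ge\beta^{p-1}-p\kappa\rho-\sqrt5\,\kappa\delta\ge\frac{\beta^{p-1}}2\ge\zeta.$$

*Step 4: the span of $U$ nearly contains $a(\xi)$.* Call $J\in H^{p-1}$ *good* if $|\langle z,f_J-f_J^*\rangle|\le\zeta\sqrt{\ell_J}/2$. By (2),

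$$\sum_J\langle z,f_J-f_J^*\rangle^2\le\nu^2\le\sigma^2.$$

The tuples in $H^{p-1}$ that are not good therefore have $\sum\ell_J\le4\sigma^2/\zeta^2\le\mu^{p-1}/2$. Since $\sum_{J\in H^{p-1}}\ell_J=\mu_H^{p-1}$, the good tuples have $\sum\ell_J\ge\mu^{p-1}/2$.

For a good $J$, (12) gives $\sum_{m\in G}\mathbf T_{m,J}^2\ge\langle z,f_J\rangle^2\ge\zeta^2\ell_J/4$. Also $J\in G^{p-1}$ by Step 1. Lemma 2(ii) yields $\omega_J\ge\zeta^2/(17\kappa^2)$.

The matrix in (4) has rank at most five, so $\sum_J\omega_J\|\Pi f_J^*\|^2\le80\sigma^2$. Hence some good $J$ satisfies

$$\frac{\|\Pi f_J^*\|^2}{\ell_J}\le\frac{2720\,\kappa^2\sigma^2}{\zeta^2\mu^{p-1}}\le\rho^2.$$

Together with (11), this gives

$$\|\Pi a(\xi)\|\le p\kappa\rho.\tag{13}$$

*Step 5: a new component is covered.* Since $j_0\in A_S$ and $\gamma>5\kappa\beta$, some $i\in S$ has $|\xi_i|\ge\beta$. Consider any $j$ with $\ell_j>0$ and $|r_{j,i}|\ge\delta$. Because $p-1$ is even, every term in the following sum is nonnegative:

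$$\langle a(\xi),a(r_j)\rangle=\sum_{t=1}^k\lambda_t^2\,\xi_t^{p-1}r_{j,t}^{p-1}\ge(\beta\delta)^{p-1}=\chi.$$

By (13), the same inner product is at most $\kappa\|U^\top a(r_j)\|+p\kappa^2\rho$. Thus $\|U^\top a(r_j)\|\ge7\chi/(8\kappa)$. Using $\|g_j-g_j^*\|\le\eta$, we obtain

$$d_j\ge\Big(\frac{7\chi}{8\kappa}-\kappa\rho\Big)\ell_j^{(p-1)/2}-2\eta\ge\frac\chi{2\kappa}\,\ell_j^{(p-1)/2}-2\eta.$$

Step 2(c) of Algorithm 3 therefore adds at least $\ell_j$ to $w_j$. This holds for every such $j$, so component $i$ is covered after the round. ∎

### 3.4 Proof of Theorem 7

**A tensor with zero diagonal.** Let $p$ be odd, and put

$$q=k_p+1,\qquad t=(q-1)^{1/p},\qquad\alpha=q-2-2t.$$

For $p=3$, we have $\alpha=4-2\cdot5^{1/3}>0$. For $p\ge5$, we have $\alpha\ge3-2\cdot4^{1/5}>0$.

Let $W$ be the matrix with $q$ columns and the following $m=q+\binom q2\le21$ rows:

$$y_a=\mathbf 1-(1+t)e_a\quad(a\in[q]),\qquad\sqrt\alpha\,(e_a-e_b)\quad(1\le a<b\le q).$$

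In each row, the $p$-th powers of the entries sum to zero. Two distinct columns have inner product $(q-2-2t)-\alpha=0$, and all columns have the same norm. Rescale $W$ so that its columns are orthonormal. The sum of their $p$-th tensor powers is then an orthogonally decomposable tensor of rank $q$ with zero diagonal.

**Hiding it.** Let $k\ge q$ and $\mathbf T_0=\sum_{i=1}^{k-q}e_i^{\otimes p}$. There are $n'=n-k+q\ge n/2$ unused coordinates. Place the rows of $W$ at $m$ distinct, uniformly random unused coordinates, and call this set $H$. Add the resulting $q$ components to $\mathbf T_0$ to obtain a valid input $\mathbf T$.

An entry of $\mathbf T-\mathbf T_0$ can be nonzero only if its index tuple contains two distinct elements of $H$. For a fixed entry, this has probability at most $m^2/(n'(n'-1))$.

Fix the random choices of the algorithm, and run it on $\mathbf T_0$ for at most $Q$ queries. Its run on $\mathbf T$ is identical except with probability at most $Qm^2/(n'(n'-1))$.

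If the run on $\mathbf T_0$ returns $k$ unit vectors, they do not depend on $H$. Their expected total squared mass on $H$ is at most $km/n'$. A vector within distance $1/2$ of a hidden component, up to sign, has squared mass at least $1/4$ on $H$. By Markov's inequality, this output is correct with probability at most $4km/n'\le1/4$. Averaging over the random choices of the algorithm gives

$$\frac12\le\frac{Qm^2}{n'(n'-1)}+\frac14,$$

so $Q=\Omega(n^2)$.

For the $\Omega(n)$ bound at any order and rank, use the same argument with $q=m=1$ and $W=(1)$. A fixed query then distinguishes $\mathbf T$ from $\mathbf T_0$ with probability at most $1/n'$. ∎

**Remark 12.** Equal eigenvalues are not essential to the quadratic bound. The matrices $y_ay_a^\top$ and $(e_a-e_b)(e_a-e_b)^\top$ form a basis of the symmetric $q\times q$ matrices. To see this, multiply a linear relation among them by $\mathbf 1$. The $y_a$ are linearly independent and $\langle y_a,\mathbf 1\rangle\ne0$, so their coefficients vanish. The off-diagonal entries then force the other coefficients to vanish.

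The identity has positive coefficients in this basis. Hence so does $\mathrm{diag}(\lambda_i^{2/p})$ whenever all $\lambda_i$ are close enough to $1$. Scale the vectors $y_a$ and $e_a-e_b$ by the square roots of these coefficients, use them as rows, and divide column $i$ by $\lambda_i^{1/p}$. This gives a zero-diagonal tensor with the prescribed eigenvalues.
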